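\documentclass[reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\He}{\mathcal{H}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Recovering Sets on the Boolean Lattice Beyond the Entropy Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that every recovering set on the Boolean lattice $B_n$ has at most $\sqrt3\cdot 2^{2n/5}$ elements. This improves the exponent $0.4392$ of Huang and Bidkhori, and it is below $0.4056\ldots$, the limit of their entropy argument. We also show that recovering sets of size at least $2^{0.259n}$ exist for all large $n$, and we improve the upper bound for strongly cancellative sets on the product of chains $D_l^k$ to $(\sqrt e\,l)^{k/2}+2$.
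\end{abstract}

\maketitle

\section{\textbf{Introduction}}

A recovering set $\R_{B_n}$ on the Boolean lattice $B_n$ is a family of subsets of $\{1,\ldots,n\}$ in which a pair of distinct members can be identified from its union, and also from its intersection. Huang and Bidkhori \cite{HB} introduced these families together with the larger class of strongly cancellative sets; see Definitions \ref{dcan} and \ref{drec}. Their main theorem is
\[
|\R_{B_n}|\le \sqrt3\cdot 2^{0.4392n}.
\]
For strongly cancellative sets on the product $D_l^k$ of $k$ chains with $l$ elements each, they gave a construction of size $l^{\lfloor k/2\rfloor}$ and the upper bound $(2l)^{k/2}+k(l-1)/2+1$. We know of no later improvement of these two upper bounds.

Results on neighbouring problems give weaker estimates. A recovering set is a union-free family in the sense of Frankl and F\"uredi \cite{FF}, and Coppersmith and Shearer \cite{CS} bounded the size of such families by $2^{(0.4998+o(1))n}$. Also, two disjoint halves of a recovering set form a recovering pair, the subject of Simonyi's sandglass conjecture \cite{AS}. The bound of Holzman and K\"orner \cite{HK} for such pairs has been lowered many times, but the recent bound $2^{1.05655n}$ of Sha \cite{Sha} on the product of the two sizes gives only the exponent $0.529$ here.

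The proof in \cite{HB} estimates the entropies of the union and the intersection of two \emph{independent} random members. It leads to the exponent $\frac14\max_x\bigl(h_2(x^2)+h_2((1-x)^2)\bigr)$, where $h_2$ is the binary entropy in bits. The choice $x=\frac12$ shows that no evaluation of this maximum can go below $\frac12h_2(\frac14)=0.4056\ldots$. To pass this value we use two \emph{negatively correlated} members. A small negative correlation lowers the entropies of the union and the intersection to first order, while we can hope that it lowers the entropy of the pair only to second order. The difficulty is to produce such a correlation inside an arbitrary family. If the family is close to the entropy bound, then the union of two independent members is close to a product distribution, so two such unions can be coupled negatively, one coordinate at a time. We show that a definite part of this correlation passes to the members that form the unions.

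Several ingredients have precedents. Sawin \cite{Saw} used coordinate-by-coordinate couplings for union-closed families, and Fang and Huang \cite{FH} used dependent pairs with uniform marginals for cancellative pairs. Ordentlich and Shayevitz \cite{OS} and Zhang \cite{Zh} used pairs of words that are complementary on a set of coordinates to bound codes for the adder channel. The closest method is that of Sha \cite{Sha}. Using a coupling of Demin that reads two words in opposite orders, he couples two set differences and then forms a new pair from the sets that they determine. Our coupling reads both unions in the same order. This makes the covariance an alternating sum of squares, as in the Fourier formula for noise stability \cite{OD}, and that is how we control it.

Section 2 contains the definitions and the facts about entropy that we need. In Section 3 we prove the main result, $|\R_{B_n}|\le\sqrt3\cdot2^{2n/5}$ for every $n$. In Section 4 we show that recovering sets of size at least $2^{0.259n}$ exist for all large $n$; the true exponent remains open. In Section 5 we prove that $|\C_{D_l^k}|\le(\sqrt e\,l)^{k/2}+2$, and that for each fixed $k$ the largest strongly cancellative set on $D_l^k$ has order $l^{\lfloor k/2\rfloor}$.

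\section{\textbf{Preliminaries}}

Write $[n]=\{1,\ldots,n\}$. We identify an element $x$ of $B_n$, that is, a subset of $[n]$, with its indicator vector $(x_1,\ldots,x_n)$. The lattice $D_l^k$ is $\{0,\ldots,l-1\}^k$, with $\wedge$ and $\vee$ the coordinatewise minimum and maximum. The next two definitions are from \cite{HB}.

\begin{definition}\label{dcan}
A subset $\C_L$ of a lattice $L$ is \emph{strongly cancellative} if $x\wedge y\ne x\wedge z$ and $x\vee y\ne x\vee z$ whenever $x,y,z\in\C_L$ are distinct.
\end{definition}

\begin{definition}\label{drec}
A strongly cancellative subset $\R_L$ of $L$ is a \emph{recovering set} if, in addition, $x\wedge y\ne z\wedge w$ and $x\vee y\ne z\vee w$ whenever $x,y,z,w\in\R_L$ are distinct.
\end{definition}

We use natural logarithms, with $0\ln0=0$. The entropy of a random variable $X$ is $\He(X)$, mutual information is $I(X;Y)$, and $h(p)=-p\ln p-(1-p)\ln(1-p)$. We use the chain rule and the subadditivity of entropy freely; see \cite{CT}. If $X$ and $Y$ are independent, then $I(Y;Z\mid X)=I(Y;X,Z)\ge I(Y;Z)$, and hence
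\begin{equation}\label{esuper}
I(X,Y;Z)\ge I(X;Z)+I(Y;Z).
\end{equation}
We also need Gibbs' inequality: if $s_0,s_1>0$ and $s_0+s_1\le1$, then
\begin{equation}\label{egibbs}
h(p)\le-(1-p)\ln s_0-p\ln s_1\qquad(0\le p\le1).
\end{equation}

The following lemma rests on an observation in \cite{HB}.

\begin{lemma}\label{lfibre}
Let $X,X'$ be random members of a recovering set $\R_{B_n}$, with any joint distribution. Then $\He(X\cup X')$ and $\He(X\cap X')$ are both at least $\He(X,X')-\ln3$.
\end{lemma}

\begin{proof}
Different two-element subsets of $\R_{B_n}$ have different unions. So a set $u$ is the union of at most two ordered pairs of distinct members, and possibly of the pair $(u,u)$. Thus $\He(X,X'\mid X\cup X')\le\ln3$. The same argument applies to intersections.
\end{proof}

\section{\textbf{Upper Bound for Recovering Sets on $B_n$}}

\begin{theorem}\label{tmain}
For every $n\ge1$, every recovering set on $B_n$ satisfies
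\[
|\R_{B_n}|\le\sqrt3\cdot2^{2n/5}.
\]
\end{theorem}

Throughout this section $\R$ is a nonempty recovering set on $B_n$, and $\frac12+a_j$ is the proportion of its members that contain $j$. Put
\[
\lambda=\frac1n\ln\frac{|\R|^2}{3},\qquad \alpha=\frac1n\sum_{j=1}^na_j^2 .
\]
We must show that $\lambda\le\frac45\ln2$. Replacing every member by its complement gives another recovering set, so we may assume that
\begin{equation}\label{ewlog}
\sum_{j=1}^na_j\ge0 .
\end{equation}

We begin with the entropy bound for a dependent pair.

\begin{proposition}\label{ppair}
Let $X,X'$ be jointly distributed, each uniform on $\R$, and let $c_j=\Cov(X_j,X'_j)$. For $0<t<1$ and $\theta=\ln\frac{1-t}{t}$,
\[
\lambda\le-\frac14\ln t-\frac34\ln(1-t)+\frac{\theta}{n}\sum_{j=1}^nc_j-(2-\theta)\alpha+\frac1nI(X;X').
\]
\end{proposition}

\begin{proof}
The probabilities of $X_j=X'_j=1$ and of $X_j=X'_j=0$ are $z_j+a_j$ and $z_j-a_j$, where $z_j=\frac14+a_j^2+c_j$. Since $\He(X,X')=2\ln|\R|-I(X;X')$, Lemma \ref{lfibre} and subadditivity give
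\[
n\lambda-I(X;X')\le\frac{\He(X\cap X')+\He(X\cup X')}2\le\sum_{j=1}^n\frac{h(z_j+a_j)+h(z_j-a_j)}2 .
\]
As $h''\le-4$, we have $h(z)\le h(t)+\theta(z-t)-2(z-t)^2$ on $[0,1]$. The $j$-th summand is therefore at most
\[
h(t)+\theta(z_j-t)-2a_j^2=-\tfrac14\ln t-\tfrac34\ln(1-t)+\theta c_j-(2-\theta)a_j^2 .\qedhere
\]
\end{proof}

For independent $X,X'$ and $t=\frac14$, this gives $\lambda\le h(\frac14)$, which is the exponent $0.4056\ldots$ mentioned in the introduction. To do better, we make $\sum_jc_j$ negative while keeping $I(X;X')$ small.

The coupling is described by two functions on $[0,1]$. The function $v$ sets its strength, and $J$ bounds its cost in mutual information. Both are affine between consecutive nodes of the following table.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|cccccc}
p&0&\frac35&\frac8{11}&\frac{25}{31}&\frac67&1\\ \hline
v(p)&0&\frac15&\frac2{11}&\frac5{31}&\frac17&0\\
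J(p)&0&0.01412&0.01506&0.01709&0.02393&0
\end{array}
\]
The four interior nodes are $p=r^2/(r^2+6)$, with $v(p)=r/(r^2+6)$, for $r=3,4,5,6$. We have
\begin{equation}\label{ev}
0\le v(p)\le\min(p,1-p),\qquad v(p)^2\le\tfrac16\,p(1-p)\qquad(0\le p\le 1),
\end{equation}
because these conditions hold at the nodes and define a convex region of the plane.

Let $\zeta_p$ be a random variable equal to $v(p)/p$ with probability $p$, and to $-v(p)/(1-p)$ with probability $1-p$. In particular $\zeta_0=\zeta_1=0$. By \eqref{ev},
\begin{equation}\label{ezeta}
|\zeta_p|\le1,\qquad \E\zeta_p=0,\qquad \E\zeta_p^2\le\tfrac16 .
\end{equation}
Put $\psi(z)=(1-z)\ln(1-z)$ for $|z|\le1$. Define $K(p,p')=\E\,\psi(\zeta_p\zeta'_{p'})$, where $\zeta'_{p'}$ is an independent variable with the distribution of $\zeta_{p'}$.

\begin{lemma}\label{lcost}
For all $p,p'\in[0,1]$ we have $K(p,p')\le\frac12\bigl(J(p)+J(p')\bigr)$.
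\end{lemma}

\begin{proof}
The series $\psi(z)=-z+\sum_{i\ge2}z^i/(i(i-1))$ converges absolutely on $[-1,1]$. Hence
\[
K(p,p')=\sum_{i\ge2}\frac{\E[\zeta_p^i]\,\E[\zeta_{p'}^i]}{i(i-1)}\le\frac{K(p,p)+K(p',p')}2 .
\]
We have $K(0,0)=K(1,1)=0$, and at the node $p=r^2/(r^2+6)$,
\[
K(p,p)=\frac{r^4\psi(1/r^2)+12r^2\psi(-1/6)+36\,\psi(r^2/36)}{(r^2+6)^2}.
\]
For $r=3,4,5,6$ the values, to six decimals, are $0.014112$, $0.015051$, $0.017084$ and $0.023921$. Each is less than $J(p)$. This proves the lemma when $p$ and $p'$ are nodes.

For fixed $z\in[-1,1]$, the expression
\[
\E\,\psi(z\zeta_p)=p\,\psi\Bigl(\frac{z\,v(p)}p\Bigr)+(1-p)\,\psi\Bigl(-\frac{z\,v(p)}{1-p}\Bigr)
\]
is continuous in $p\in[0,1]$. It is convex on each interval where $v$ is affine, since the perspective $(s,u)\mapsto s\,\psi(u/s)$ of the convex function $\psi$ is convex. Thus, on each rectangle of the grid formed by the nodes, $K(p,p')-\frac12(J(p)+J(p'))$ is convex in each variable separately. Its maximum on the rectangle is attained at a corner.
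\end{proof}

The next inequality will show that the coupling is effective whenever the union has large entropy.

\begin{lemma}\label{lscalar}
Let $y_0=\frac13$, $y_1=0.7698$ and $y_2=0.8842$. For $b\in\{1,2\}$ and $p\in[0,1]$,
\[
0.616\,b\,v(p)-1.04\,J(p)\ge h(p)+(1-p)\ln y_0+p\ln y_b .
\]
\end{lemma}

\begin{proof}
On each interval between consecutive nodes the left side is affine in $p$. Writing it as a combination of $1-p$ and $p$ and rounding the coefficients down, we find that it is at least $A(1-p)+Bp$, with $A$ and $B$ as in the table. The columns headed $\Sigma$ give upper bounds for $y_0e^{-A}+y_be^{-B}$.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|ccc|ccc}
&\multicolumn{3}{c|}{b=1}&\multicolumn{3}{c}{b=2}\\
\text{interval}&A&B&\Sigma&A&B&\Sigma\\ \hline
{[0,\frac35]}&0&0.18085&0.97578&0&0.38619&0.93428\\
{[\frac35,\frac8{11}]}&0.16592&0.07024&0.99996&0.34192&0.15824&0.99160\\
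{[\frac8{11},\frac{25}{31}]}&0.23187&0.04551&0.99991&0.46002&0.11395&0.99940\\
{[\frac{25}{31},\frac67]}&0.37539&0.01106&0.99035&0.65539&0.06706&0.99994\\
{[\frac67,1]}&0.44178&0&0.98410&1.05778&0&0.99995
\end{array}
\]
All ten bounds are less than $1$. Now apply \eqref{egibbs} with $s_0=y_0e^{-A}$ and $s_1=y_be^{-B}$.
\end{proof}

We now construct the coupling. Let $\omega=(X,Y)$ be uniform on $\Omega=\R\times\R$, and put
\[
U=X\cup Y,\qquad S_j=X_j+Y_j\in\{0,1,2\}.
\]
Let $\F_j$ be the $\sigma$-field generated by $U_1,\ldots,U_j$, with $\F_0$ trivial. Define functions on $\Omega$ by
\[
p_j=\Pb(U_j=1\mid\F_{j-1}),\qquad
\xi_j=\begin{cases}v(p_j)/p_j,&U_j=1,\\ -v(p_j)/(1-p_j),&U_j=0.\end{cases}
\]
Then $\xi_j$ is $\F_j$-measurable, and its conditional distribution given $\F_{j-1}$ is that of $\zeta_{p_j}$. Set
\[
\beta_j=\E[S_j\xi_j],\qquad \beta=\frac1n\sum_{j=1}^n\beta_j,\qquad \gamma=\frac1n\sum_{j=1}^n\E J(p_j).
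\]
For $T\subseteq[n]$ and $f:\Omega\to\mathbb R$, write $\widehat f(T)=\E\bigl[f\prod_{j\in T}\xi_j\bigr]$. The products $\prod_{j\in T}\xi_j$ need not be orthogonal, but a form of Bessel's inequality still holds.

\begin{lemma}\label{lbessel}
Every $f:\Omega\to\mathbb R$ satisfies $\sum_{T\subseteq[n]}6^{|T|}\widehat f(T)^2\le\E f^2$.
\end{lemma}

\begin{proof}
We prove by induction on $m$ that $\sum_{T\subseteq[m]}6^{|T|}\widehat f(T)^2\le\E f^2$ for all $f$. The case $m=0$ is $(\E f)^2\le\E f^2$. For $m\ge1$, put $f_0=\E[f\mid\F_{m-1}]$ and $f_1=\E[f\xi_m\mid\F_{m-1}]$. If $T\subseteq[m-1]$, then $\widehat f(T)=\widehat{f_0}(T)$ and $\widehat f(T\cup\{m\})=\widehat{f_1}(T)$. By induction, the sum is at most $\E[f_0^2+6f_1^2]$. By \eqref{ezeta} and the Cauchy--Schwarz inequality,
\[
f_1^2=\bigl(\E[(f-f_0)\xi_m\mid\F_{m-1}]\bigr)^2\le\tfrac16\bigl(\E[f^2\mid\F_{m-1}]-f_0^2\bigr).
\]
Hence $\E[f_0^2+6f_1^2]\le\E f^2$.
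\end{proof}

\begin{proposition}\label{pcouple}
There are jointly distributed $X,X'$, each uniform on $\R$, such that
\[
\frac1n\sum_{j=1}^n\Cov(X_j,X'_j)\le\frac1{288}-\frac7{24}\beta^2
\qquad\text{and}\qquad
\frac1nI(X;X')\le\frac\gamma4 .
\]
\end{proposition}

\begin{proof}
Let $\omega'=(X',Y')$ range over a second copy of $\Omega$, and use a prime for functions evaluated at $\omega'$. Let $\E_0$ denote expectation when $\omega,\omega'$ are independent and uniform. Put
\[
M_j=\prod_{i=1}^j(1-\xi_i\xi'_i),\qquad M_0=1,
\]
and give $(\omega,\omega')$ the distribution $\pi=M_n/|\Omega|^2$. By \eqref{ezeta}, $M_n\ge0$. For each fixed $\omega'$, the sequence $M_j$ is a martingale in $\omega$ with mean $1$, and the same holds with the roles exchanged. So $\pi$ is a probability distribution with uniform marginals. In particular, under $\pi$ the members $X,Y$ are independent and uniform on $\R$, and so are $X',Y'$.

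Since $M_n$ depends only on $U$ and $U'$, the distribution $\pi$ is unchanged if we exchange $X$ with $Y$, or $X'$ with $Y'$. The four pairs
\begin{equation}\label{efour}
(X,X'),\quad(X,Y'),\quad(Y,X'),\quad(Y,Y')
\end{equation}
therefore have the same distribution. We estimate the covariance and the mutual information in turn.

\smallskip
(1) Fix $j$ and let $f=S_j-\E S_j$. Then $\widehat f(\emptyset)=0$ and $\widehat f(\{j\})=\beta_j$. Also $\E f^2=2\Var X_j\le\frac12$. Expanding the product $M_n$ and using Lemma \ref{lbessel}, we obtain
\begin{align*}
\Cov_\pi(S_j,S'_j)&=\sum_{T\subseteq[n]}(-1)^{|T|}\widehat f(T)^2
\le-\beta_j^2+\frac1{36}\sum_{|T|\ge2}6^{|T|}\widehat f(T)^2\\
&\le-\beta_j^2+\frac1{36}\Bigl(\frac12-6\beta_j^2\Bigr)=\frac1{72}-\frac76\beta_j^2 .
\end{align*}
By \eqref{efour}, the left side equals $4\Cov_\pi(X_j,X'_j)$. Averaging over $j$ and using $\frac1n\sum_j\beta_j^2\ge\beta^2$ gives the first assertion.

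\smallskip
(2) Under $\E_0$, the sequence $M_j$ is a martingale for the filtration $\F_j\otimes\F'_j$. Moreover, given $\F_{j-1}\otimes\F'_{j-1}$, the variables $\xi_j$ and $\xi'_j$ are independent with the distributions of $\zeta_{p_j}$ and $\zeta_{p'_j}$. Hence
\[
\E_\pi\ln(1-\xi_j\xi'_j)=\E_0\bigl[M_{j-1}\,\psi(\xi_j\xi'_j)\bigr]
=\E_0\bigl[M_{j-1}K(p_j,p'_j)\bigr]=\E_\pi K(p_j,p'_j).
\]
By Lemma \ref{lcost} and the uniformity of the marginals, this is at most $\E J(p_j)$. Summing over $j$ gives
\[
I(\omega;\omega')=\E_\pi\ln M_n\le n\gamma .
\]
Finally, applying \eqref{esuper} on both sides and then using \eqref{efour},
\[
I(\omega;\omega')\ge I(X;X',Y')+I(Y;X',Y')\ge4I(X;X').\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{tmain}]
We derive two upper bounds for $\lambda$ and combine them.

First, apply Proposition \ref{ppair} with $t=0.24$ to the pair given by Proposition \ref{pcouple}. Here $\theta=\ln\frac{19}6=1.152679\ldots$, and
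\[
-\tfrac14\ln0.24-\tfrac34\ln0.76+\tfrac{\theta}{288}=0.566609\ldots,\qquad
\tfrac7{24}\theta>0.336,\qquad 2-\theta>0.8 .
\]
Thus
\begin{equation}\label{efirst}
\lambda\le0.56661-0.336\,\beta^2-0.8\,\alpha+\frac\gamma4 .
\end{equation}

Second, return to a single uniform pair $(X,Y)$. Given $\F_{j-1}$, the variable $S_j$ is $0$ with probability $1-p_j$. It equals $b\in\{1,2\}$ with probability $p_jw_b$, for some $\F_{j-1}$-measurable $w_1,w_2\ge0$ with $w_1+w_2=1$. Since $\xi_j=v(p_j)/p_j$ whenever $S_j\ne0$,
\[
\E[S_j\xi_j\mid\F_{j-1}]=(w_1+2w_2)\,v(p_j).
\]
Average the two inequalities of Lemma \ref{lscalar} at $p=p_j$ with weights $w_1,w_2$, and take expectations. This gives
\begin{equation}\label{elocal}
0.616\,\beta_j-1.04\,\E J(p_j)\ge\E h(p_j)+\E\ln y_{S_j}.
\end{equation}
As $X$ and $Y$ are independent, $S_j$ takes the values $0,1,2$ with probabilities $(\frac12-a_j)^2$, $\frac12-2a_j^2$ and $(\frac12+a_j)^2$. Therefore
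\begin{align*}
\E\ln y_{S_j}&=\frac14\ln(y_0y_1^2y_2)+a_j\ln\frac{y_2}{y_0}-a_j^2\ln\frac{y_1^2}{y_0y_2}\\
&\ge-0.43624+a_j\ln\frac{y_2}{y_0}-0.7\,a_j^2,
\end{align*}
because $\frac14\ln(y_0y_1^2y_2)=-0.436233\ldots$ and $\ln(y_1^2/(y_0y_2))=0.6984\ldots$. By the chain rule and Lemma \ref{lfibre}, $\sum_j\E h(p_j)=\He(U)\ge n\lambda$. Averaging \eqref{elocal} over $j$, and using \eqref{ewlog} together with $y_2>y_0$, we obtain
\begin{equation}\label{esecond}
\lambda\le0.43624+0.616\,\beta+0.7\,\alpha-1.04\,\gamma .
\end{equation}

Now add $4.16$ times \eqref{efirst} to \eqref{esecond}. The terms in $\gamma$ cancel and the coefficient of $\alpha$ is negative, so
\[
5.16\,\lambda\le2.79334+0.616\,\beta-1.39776\,\beta^2
\le2.79334+\frac{0.616^2}{4\cdot1.39776}<2.86121 .
\]
Hence $\lambda<0.5545<\frac45\ln2=0.554517\ldots$, and so $|\R|^2<3\cdot2^{4n/5}$.
\end{proof}

\section{\textbf{Construction of Recovering Sets on $B_n$}}

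Lindstr\"om \cite{Lin} constructed $2^{(1/2-o(1))m}$ vectors in $\{0,1\}^m$ whose pairwise sums in $\mathbb Z^m$ are distinct. Appending to each vector its complement gives a recovering set on $B_{2m}$, since the union and the intersection of two new vectors each determine the sum of the old ones. This yields the exponent $\frac14$. We improve on it by combining random deletion with a coset of a random linear code, the device used by Tolhuizen \cite{Tol} for cancellative families. See \cite{CS} for a related construction of union-free families.

\begin{theorem}\label{tlower}
For all sufficiently large $n$, there is a recovering set on $B_n$ with at least $2^{0.259n}$ elements.
\end{theorem}

\begin{proof}
First let $n=2m$. Choose an $m\times n$ matrix $G$ over $\mathbb F_2$ and a vector $g\in\mathbb F_2^m$, uniformly and independently. Call an $m$-subset $x$ of $[n]$ \emph{good} if $Gx=g$ and the two square submatrices of $G$ with columns in $x$ and in $[n]\setminus x$ are both invertible. A random square matrix over $\mathbb F_2$ is invertible with probability at least $\prod_{i\ge1}(1-2^{-i})>\frac14$. So the expected number of good sets is at least
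\[
\binom nm\frac{2^{-m}}{16}\ge\frac{2^{n/2}}{16(n+1)} .
\]
The good sets form a strongly cancellative set. Indeed, suppose that $x,y,z$ are good and that $x\cup y=x\cup z$ or $x\cap y=x\cap z$. Then $y+z\in\mathbb F_2^n$ lies in the kernel of $G$ and is supported in $x$ or in $[n]\setminus x$. Hence $y=z$.

Next we count quadruples $(x,y,z,w)$ of distinct $m$-subsets with $x\cup y=z\cup w$. In each coordinate, either all four bits are $0$, or both $(x_j,y_j)$ and $(z_j,w_j)$ are nonzero. The total number of ones is $2n$. So for every $s>0$ the number of quadruples is at most $s^{-2n}\bigl(1+(2s+s^2)^2\bigr)^n$, which is less than $9.33^n$ when $s=\frac57$. There are two cases.
\begin{enumerate}
\item If $x+y+z+w\ne0$ in $\mathbb F_2^n$, the four vectors are affinely independent. They all satisfy the equation $Gu=g$ with probability $2^{-4m}$.
\item If $x+y+z+w=0$, only six patterns can occur in a coordinate, so there are at most $6^n$ such quadruples. Three distinct vectors are affinely independent, so the probability is $2^{-3m}$.
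\end{enumerate}
By complementation, the same counts hold for $x\cap y=z\cap w$. The expected number of quadruples of good sets that violate Definition \ref{drec} is thus at most
\[
2\bigl(9.33^n2^{-2n}+6^n2^{-3n/2}\bigr)\le4\cdot2^{1.2219n}.
\]

Keep each good set independently with probability $2^{-0.2407n}$, and then delete one member from each surviving violating quadruple. What remains is a recovering set. Its expected size is at least
\[
\frac{2^{0.2593n}}{16(n+1)}-4\cdot2^{0.2591n},
\]
which exceeds $2^{0.259(n+1)}$ for large even $n$. A recovering set on $B_n$ is also one on $B_{n+1}$, so the theorem follows for both parities.
\end{proof}

\section{\textbf{Strongly Cancellative Sets on $D_l^k$}}

We finish with the product of chains. The first bound below replaces $2l$ by $\sqrt e\,l$ in the upper bound of \cite{HB}. It starts from the same entropy inequality and estimates each coordinate more sharply.

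\begin{theorem}\label{tchain}
For $k\ge1$ and $l\ge2$, every strongly cancellative set on $D_l^k$ satisfies
\[
|\C_{D_l^k}|\le(\sqrt e\,l)^{k/2}+2
\qquad\text{and}\qquad
|\C_{D_l^k}|\le2\binom{k}{\lfloor k/2\rfloor}l^{\lfloor k/2\rfloor}+1 .
\]
\end{theorem}

\begin{proof}
Write $\C=\C_{D_l^k}$ and $N=|\C|$, and assume that $N\ge1$. Let $X,Y$ be independent and uniform on $\C$. For fixed $x\in\C$, the map $y\mapsto x\wedge y$ is injective on $\C\setminus\{x\}$. So on $\C$ it has at most one fibre of size two, and its other fibres are singletons. The same is true of $y\mapsto x\vee y$. Hence
\begin{align}
2\ln N-\frac{4\ln2}N&\le\He(X\wedge Y\mid X)+\He(X\vee Y\mid X)\notag\\
&\le\sum_{j=1}^k\Bigl(\He(X_j\wedge Y_j\mid X_j)+\He(X_j\vee Y_j\mid X_j)\Bigr).\label{echain}
\end{align}

Fix $j$ and put $q_s=\Pb(X_j=s)$, $F_s=\Pb(X_j\le s)$, $F^*_s=\Pb(X_j\ge s)$ and $\eta(z)=-z\ln z$. Given $X_j=s$, the minimum has distribution $(q_0,\ldots,q_{s-1},F^*_s)$ and the maximum has distribution $(F_s,q_{s+1},\ldots,q_{l-1})$. So the $j$-th summand in \eqref{echain} equals
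\[
\He(X_j)+\sum_{s=0}^{l-1}q_s\bigl(\eta(F_s)+\eta(F^*_s)-\eta(q_s)\bigr).
\]
The function $\eta$ is subadditive and concave. With $F_{-1}=0$, it follows that
\[
q_s\Bigl(\eta(F_s)-\frac{\eta(q_s)}2\Bigr)\le q_s\,\frac{\eta(F_s)+\eta(F_{s-1})}2\le\int_{F_{s-1}}^{F_s}\eta(z)\,dz .
\]
These integrals add up to $\int_0^1\eta(z)\,dz=\frac14$. The same estimate holds for $F^*$, so each summand in \eqref{echain} is at most $\ln l+\frac12$. Consequently
\[
N-2\ln2\le Ne^{-(2\ln2)/N}\le(\sqrt e\,l)^{k/2},
\]
which gives the first bound.

For the second, fix $x\in\C$ and put $d=\lfloor k/2\rfloor$. For each $y\in\C\setminus\{x\}$, either $y_j<x_j$ for at most $d$ indices $j$, or $y_j>x_j$ for at most $d$ indices $j$. Accordingly, $x\wedge y$ or $x\vee y$ differs from $x$ in at most $d$ coordinates. At most $\binom kdl^d$ points of $D_l^k$ have this property, and each of the two maps is injective on $\C\setminus\{x\}$. Thus $N-1\le2\binom kdl^d$.
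\end{proof}

Together with the construction of size $l^{\lfloor k/2\rfloor}$ in \cite{HB}, the second bound shows that for each fixed $k$ the largest strongly cancellative set on $D_l^k$ has size $\Theta(l^{\lfloor k/2\rfloor})$ as $l\to\infty$.

\end{document}
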